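\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\Do}{do}

\title{Confidence intervals for causal effects\\
  when the decision maker has finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When decisions may depend on the whole past,
  confidence intervals for causal effects must contain an iterated logarithm.
  We ask what happens when the past reaches the next decision
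  only through a variable with $M$ values.
  For $N$ observations, the term $\ln\ln N$ turns into $\ln\min(M,\ln N)$,
  and we find the optimal leading constant.
  Thus bounded memory costs only a constant factor, whatever the horizon,
  while $\log_2\ln N$ bits are already as harmful as perfect recall.
  The harm is confined to decisions that are taken at most about $(MN)^{2/3}$ times.
  Above this threshold, which is nearly sharp,
  the usual normal interval for IID data is asymptotically exact,
  with no stability assumption on the decision maker.
\end{abstract}

\section{Introduction}

Vovk and Wang \cite{VW} study a causal diagram that is repeated $N$ times,
with a box labelled $\text{past}_n$ pointing to the decision $X_{n+1}$.
They consider two readings of this box.
In the IID setting it has one possible value,
and a probability estimated from $k$ observations
is known to within a multiple of $k^{-1/2}$.
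Under their strong interpretation it holds the entire history,
and they prove that a factor of order $\sqrt{\ln\ln k}$ is then unavoidable,
although $N$ is fixed.
Many decision rules, such as play-the-winner or dose escalation
driven by the latest cohort, lie between these extremes.
So it is natural to ask how large the box has to be
for the iterated logarithm to appear.

We let the box take $M$ values; the model is described in Sect.~\ref{sec:model}.
In Sects.~\ref{sec:upper} and~\ref{sec:lower} we show
that the shortest valid half-width of the form $c/\sqrt k$ is
\begin{equation}\label{eq:law}
  (1+o(1))
  \sqrt{\frac{\ln\min(M,\ln N)}{2k}},
  \qquad
  \min(M,N)\to\infty.
\end{equation}
In other words, the inner logarithm in $\ln\ln N$
can be read as a number of memory states.
In Sect.~\ref{sec:normal} we show that no widening is needed
once $k$ is much larger than $(MN)^{2/3}$.
In particular, a decision maker who uses a treatment
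a positive fraction of the time
needs of order $\sqrt N$ states to disturb the classical asymptotics.

The lower bound of \cite[Sect.~6]{VW} rests on that of Duchi and Haque \cite{DH},
whose prototype is due to Farrell \cite{Farrell}.
These results, like the matching upper bounds \cite{Howard,KK},
concern unrestricted sampling or stopping rules.
The best known restriction that restores IID behaviour
is the stability condition of Lai and Wei \cite{LW},
which in our setting requires the counts to be asymptotically deterministic.
Lin et al.\ \cite{Lin} restrict instead the number of adaptively chosen covariates.
A decision maker with two states can already be unstable,
and we allow every decision to be adaptive.

Sequential decisions with finite memory go back to Robbins \cite{Robbins56}
and Cover \cite{Cover}; see \cite{BOS} for a survey of inference with limited memory.
Technically, the closest work is on the coin problem,
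in which a machine with $M$ states has to detect the bias of a coin from $N$ tosses
\cite{BV,Steinberger,BGW,BGZ}.
Braverman, Garg, and Zamir \cite{BGZ} found a transition at bias $N^{-1/3}$,
and this is the cube root that appears in our threshold.
Our problem differs in two ways.
The statistician has unlimited memory and sees all the data,
not just the final state of the machine.
And the machine can wait without tossing the coin,
so that $N$ may be arbitrarily large compared with $k$;
this is why \eqref{eq:law} needs a bound that does not involve $N$
(Lemma~\ref{lem:jumps}).

Some open questions are listed in Sect.~\ref{sec:conclusion},
and the proofs are in the appendices.

\section{Decision makers with finite memory}
\label{sec:model}

The decision $X$, the outcome $Y$, and the adjustment variable $Z$
have finite domains $\mathbf{X}$, $\mathbf{Y}$, and $\mathbf{Z}$.
We write $[M]:=\{1,\dots,M\}$ and $\lb:=\log_2$.
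The content of the box $\text{past}_n$ is a variable $W_n\in[M]$, with $W_0:=1$.
Given everything that happened before step $n\in[N]$,
the probability of $(Z_n,X_n,Y_n,W_n)=(z,x,y,w)$ is assumed to be
\begin{equation}\label{eq:model}
  P(z)\,
  \pi_n(x\mid W_{n-1},z)\,
  P(y\mid x,z)\,
  \kappa_n(w\mid W_{n-1},z,x,y).
\end{equation}
The Markov kernels $\pi_n$ and $\kappa_n$ form an \emph{$M$-state decision maker}.
They are arbitrary, so the decision maker may randomize, consult a clock,
and be tailored to $P$ and $N$.
The statistician observes $(X_n,Y_n,Z_n)$, $n\in[N]$,
and knows nothing about the decision maker except $M$.

The IID setting is covered by $M=1$,
and the strong interpretation by any $M$ large enough to encode the history.
For a larger diagram in which $Z$ satisfies the back-door criterion,
\eqref{eq:model} results from summing out the other variables;
see the proof of Theorem~3 in \cite{VW}.

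Fix $\tilde x\in\mathbf{X}$ and $y\in\mathbf{Y}$, and put $p_z:=P(y\mid\tilde x,z)$.
Our target is the causal effect
\[
  \theta
  :=
  P(y\mid\Do(\tilde x))
  =
  \sum_z P(z)p_z.
\]
Let $k_z$ be the number of steps with $(X_n,Z_n)=(\tilde x,z)$
(denoted by $\#\tilde xz$ in \cite{VW}),
let $\hat p_z$ be the fraction of those steps with $Y_n=y$,
and let $\hat p(z)$ be the fraction of all steps with $Z_n=z$.
The intervals that we construct have midpoint
\begin{equation}\label{eq:midpoint}
  \hat\theta
  :=
  \sum_z\hat p(z)\hat p_z;
\end{equation}
if some $k_z$ is zero, the interval is $[0,1]$.
Throughout, $N\ge3$ and
\[
  m:=\min(M,\ln N).
\]

\section{The finite-memory setting with a fixed horizon}
\label{sec:upper}

Our first theorem, proved in Appendix~\ref{app:upper}, is a finite-sample result.
We have not optimized its numerical constant.

\begin{theorem}\label{thm:upper}
  Let $\delta\in(0,1)$.
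  Put $t_z:=2000\left|\mathbf{Z}\right|m/\delta$ if $k_z<(MN)^{2/3}$
  and $t_z:=2000\left|\mathbf{Z}\right|/\delta$ otherwise.
  For every $P$ and every $M$-state decision maker,
  the interval with midpoint \eqref{eq:midpoint} and half-width
  \begin{equation}\label{eq:half-width}
    \sqrt{\frac{\ln\frac{4}{\delta}}{2N}}
    +
    \sum_z
    \hat p(z)
    \sqrt{\frac{\ln(2t_z\ln t_z)}{2k_z}}
  \end{equation}
  covers $\theta$ with probability at least $1-\delta$.
\end{theorem}

For a fixed $M$, the numerators in \eqref{eq:half-width}
are bounded uniformly in $N$ and in the counts.
Hence the necessity result of \cite[Sect.~6]{VW}
fails under any fixed bound on the memory.
For fixed $\delta$ and $\left|\mathbf{Z}\right|$ and $m\to\infty$,
we have $\ln(2t_z\ln t_z)\le(1+o(1))\ln m$,
which gives the upper bound in \eqref{eq:law}.

The idea of the proof is that, if the memory is small,
the distribution of a large count $k_z$
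hardly changes when $p_z$ moves by a few standard errors.
Such a count is nearly ancillary,
and so we may use it to choose the alternative in a likelihood ratio.

\section{The necessity of the logarithmic term}
\label{sec:lower}

In this section $\left|\mathbf{Z}\right|=1$,
$\mathbf{X}=\mathbf{Y}=\{0,1\}$, and $\tilde x=y=1$,
so that $\theta=P(Y=1\mid X=1)$.
Let $C_N$ be any map from data sequences $(x_1,y_1,\dots,x_N,y_N)$ to intervals,
let $\left|C_N\right|$ be the length of its output,
and let $k:=x_1+\dots+x_N$.
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
  Let $\epsilon\in(0,1/2)$ and $\eta>0$,
  and let $m$ be sufficiently large given $\epsilon$ and $\eta$.
  Put $K:=\exp(m^{1-\epsilon})$;
  if $M\ge(\ln N)^{3/\epsilon}$, we may instead put
  \begin{equation}\label{eq:K}
    K:=N^{-\epsilon}\min\left((MN)^{2/3},N\right).
  \end{equation}
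  Suppose that
  \begin{equation}\label{eq:short}
    \left|C_N\right|
    \le
    2(1-\epsilon)\sqrt{\frac{\ln m}{2k}}
  \end{equation}
  for all data sequences with $k\ge K$.
  Then there are $P$, with $\theta\in(1/2,3/4)$, and an $M$-state decision maker
  such that
  \[
    \P(k\ge K)\ge1-\eta
    \quad\text{and}\quad
    \P(\theta\in C_N)\le\tfrac12+\eta.
  \]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:law}
for every confidence level above $1/2$.
The lower bound applies to all intervals, whatever their midpoints.
Notice that $\ln N$ states are far too few to store the number of successes.
The decision maker in the proof nevertheless follows a long random walk exactly,
by letting the clock carry most of the information about its position.

\section{The validity of the IID interval for large counts}
\label{sec:normal}

For IID data, the usual estimate of the variance of $\hat\theta$ is
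\[
  \hat\sigma^2
  :=
  \sum_z\hat p(z)^2\frac{\hat p_z(1-\hat p_z)}{k_z}
  +
  \frac1N\sum_z\hat p(z)(\hat p_z-\hat\theta)^2.
\]
The \emph{normal interval} has midpoint $\hat\theta$ and half-width $q_\delta\hat\sigma$,
where $q_\delta$ is the upper $\delta/2$-quantile of the standard normal distribution.
In the next theorem, also proved in Appendix~\ref{app:upper}, the domains are fixed,
whereas $M$, $K$, $P$, and the decision maker may depend on $N$.

\begin{theorem}\label{thm:normal}
  Let $N\to\infty$, with all $P(z)$, $p_z$, and $1-p_z$ bounded away from $0$.
  Suppose that $\P(\min_zk_z\ge K)\to1$, where
  \begin{equation}\label{eq:condition}
    \min\left((MN)^{1/3}K^{-1/2},\;MK^{-1/(16M)}\right)\to0.
  \end{equation}
  Then, under any sequence of $M$-state decision makers,
  $(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal.
  In particular, the coverage of the normal interval tends to $1-\delta$.
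\end{theorem}

The counts need not concentrate, and even their orders of magnitude may remain random.
Condition \eqref{eq:condition} holds in each of the following cases:
\begin{itemize}
\item
  $K/(MN)^{2/3}\to\infty$.
  If the counts are of order $N$, this allows any $M=o(\sqrt N)$.
\item
  $\ln K/(M\ln(2M))\to\infty$.
  If $M$ is bounded, it is enough that the counts tend to infinity, however slowly.
\end{itemize}
Neither case can be improved much.
The normal interval satisfies \eqref{eq:short} for large $m$.
So, by Theorem~\ref{thm:lower}, it can fail for counts above $N^{-\epsilon}(MN)^{2/3}$
when $(\ln N)^{3/\epsilon}\le M\le\sqrt N$,
and for counts above $\exp(M^{1-\epsilon})$ when $M\to\infty$ and $M\le\ln N$.

\begin{remark}
  For counts of order $N$, the condition $M=o(\sqrt N)$ is exactly right.
  In the setting of Sect.~\ref{sec:lower} with $\theta=1/2$, fix any $c>0$,
  and choose $X_n=1$ until the numbers of successes and failures
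  differ by $\lceil c\sqrt N\rceil$.
  This takes $2\lceil c\sqrt N\rceil+1$ states.
  Let $B$ be a Brownian motion,
  and let $\tau$ be the smaller of $1$ and its hitting time of $\pm c$.
  By Donsker's theorem, $(k/N,(\hat\theta-\theta)/\hat\sigma)$
  converges in distribution to $(\tau,B_\tau/\sqrt\tau)$.
  The second component is not standard normal, since
  \[
    \P\left(\left|B_\tau\right|/\sqrt\tau<c\right)
    =
    \P\Bigl(\max_{t\le1}\left|B_t\right|<c\Bigr)
    <
    \P(\left|B_1\right|<c).
  \]
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have found how the width of confidence intervals for back-door effects
depends on the memory of the decision maker,
and for which counts that memory matters.
The following questions remain open.
\begin{itemize}
\item
  The decision maker in Theorem~\ref{thm:lower} relies on a clock.
  What replaces \eqref{eq:law} if $\pi_n$ and $\kappa_n$ may not depend on $n$?
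\item
  When $N$ is unrestricted,
  we have located the count at which normality sets in
  only as $\exp(M^{1+o(1)})$.
  Is its logarithm of order $M$?
\item
  Does \eqref{eq:law} extend to the front-door criterion,
  where the memory may also store past values of the hidden confounder?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BOS}
  T.~Berg, O.~Ordentlich, and O.~Shayevitz.
  Statistical inference with limited memory: a survey.
  arXiv:2312.15225.
\bibitem{BGW}
  M.~Braverman, S.~Garg, and D.~P. Woodruff.
  The coin problem with applications to data streams.
  In \emph{FOCS}, 2020.
\bibitem{BGZ}
  M.~Braverman, S.~Garg, and O.~Zamir.
  Tight space complexity of the coin problem.
  In \emph{FOCS}, 2021. ECCC Report TR21-083.
\bibitem{BV}
  J.~Brody and E.~Verbin.
  The coin problem and pseudorandomness for branching programs.
  In \emph{FOCS}, 2010.
\bibitem{Cover}
  T.~M. Cover.
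  A note on the two-armed bandit problem with finite memory.
  \emph{Information and Control}, 12, 1968.
\bibitem{DH}
  J.~Duchi and S.~Haque.
  An information-theoretic lower bound in time-uniform estimation.
  In \emph{COLT}, 2024.
\bibitem{Farrell}
  R.~H. Farrell.
  Asymptotic behavior of expected sample size in certain one sided tests.
  \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem{Howard}
  S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
  Time-uniform, nonparametric, nonasymptotic confidence sequences.
  \emph{Annals of Statistics}, 49, 2021.
\bibitem{KK}
  E.~Kaufmann and W.~M. Koolen.
  Mixture martingales revisited with applications to sequential tests
  and confidence intervals.
  \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem{LW}
  T.~L. Lai and C.~Z. Wei.
  Least squares estimates in stochastic regression models
  with applications to identification and control of dynamic systems.
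  \emph{Annals of Statistics}, 10, 1982.
\bibitem{LY}
  L.~Le~Cam and G.~L. Yang.
  \emph{Asymptotics in Statistics: Some Basic Concepts}.
  Springer, second edition, 2000.
\bibitem{Lin}
  L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang.
  Statistical limits of adaptive linear models:
  low-dimensional estimation and inference.
  arXiv:2310.00532.
\bibitem{Overhang}
  M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick.
  Maximum overhang.
  \emph{American Mathematical Monthly}, 116, 2009. arXiv:0707.0093.
\bibitem{Robbins56}
  H.~Robbins.
  A sequential decision problem with a finite memory.
  \emph{Proceedings of the National Academy of Sciences}, 42, 1956.
\bibitem{Robbins70}
  H.~Robbins.
  Statistical methods related to the law of the iterated logarithm.
  \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{VW}
  V.~Vovk and R.~Wang.
  Confidence intervals for causal effects in sequential decision making.
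  arXiv:2605.25687, 2026.
\end{thebibliography}

\appendix
\section{Proofs for Sects.~\ref{sec:upper} and~\ref{sec:normal}}
\label{app:upper}

In the first two lemmas, $u_0,\dots,u_N$ is a martingale with values in $[0,1]$
such that each $u_n$ takes at most $M$ non-zero values.
We put $\Delta_n:=u_n-u_{n-1}$, so that $\sum_n\E\Delta_n^2\le1/4$,
and write $\E(\xi;E)$ for $\E(\xi1_E)$.
The first lemma says that little of the variance can come from small increments,
however large $N$ is.

\begin{lemma}\label{lem:jumps}
  For all $h\in(0,1]$,
  \[
    \sum_{n=1}^N\E\min(\left|\Delta_n\right|,h)^2
    \le
    306\,h^{1/(2M)}.
  \]
\end{lemma}

\begin{proof}
  Let $0<4\rho\le D\le1$.
  Call a value of $u_n$ \emph{isolated}
  if no value of $u_n$ lies at a distance in $(\rho,D]$ from it.
  We claim that
  \begin{equation}\label{eq:isolated}
    \sum_{n=0}^{N-1}
    \E\left(\min(\left|\Delta_{n+1}\right|,\rho)^2;\,u_n\text{ is isolated}\right)
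    \le
    153\rho/D.
  \end{equation}
  This implies the lemma.
  Indeed, we may assume $\alpha:=h^{1/(2M)}\le1/4$.
  Since $u_n$ has at most $M+1$ values,
  each of them is isolated for at least $M$ of the $2M$ pairs
  $(\rho,D)=(\alpha^i,\alpha^{i-1})$, $i\in[2M]$.
  All these pairs have $\rho\ge h$,
  so it suffices to sum \eqref{eq:isolated} over them and divide by $M$.

  To prove \eqref{eq:isolated},
  split $[0,1]$ into at most $3/D$ intervals of length at most $D/2$,
  and fix one of them, $B$.
  Let $\mathcal T$ be the set of $n<N$ for which $u_n$ has an isolated value in $B$.
  For $n\in\mathcal T$ choose such a value $c_n$, and put
  \[
    E_n:=\{\left|u_n-c_n\right|\le\rho\},
    \qquad
    q_n:=\E\left(\min(\left|\Delta_{n+1}\right|,\rho)^2;E_n\right).
  \]
  As $E_n\supseteq\{u_n\in B\}$,
  it is enough to show that $\sum_{n\in\mathcal T}q_n\le51\rho$.

  Let $H$ be Huber's convex function,
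  equal to $x^2$ for $\left|x\right|\le5\rho$
  and to $10\rho\left|x\right|-25\rho^2$ elsewhere,
  and put
  \[
    \Phi_n:=\min_{c\in\R}\E(H(u_n-c);E_n).
  \]
  The minimum is attained within $\rho$ of $c_n$,
  and both $\Phi_n$ and $q_n$ lie in $[0,\rho^2\P(E_n)]$.
  Let $n<n'$ be consecutive elements of $\mathcal T$.
  For every $c$,
  \begin{equation}\label{eq:growth}
    \E(H(u_{n'}-c);E_n)
    \ge
    \E(H(u_{n+1}-c);E_n)
    \ge
    \Phi_n+q_n.
  \end{equation}
  The first inequality is Jensen's.
  If $\left|c-c_n\right|\le3\rho$, the second follows from
  \[
    H(x+\Delta)\ge H(x)+H'(x)\Delta+\min(\left|\Delta\right|,\rho)^2,
    \qquad
    \left|x\right|\le4\rho.
  \]
  Otherwise $H(u_n-c)\ge4\rho^2$ on $E_n$,
  and the second inequality also follows from Jensen's.

  Now let $c$ attain the minimum in $\Phi_{n'}$,
  and let $g(x):=\max(0,\operatorname{dist}(x,B)-\rho)$.
  Outside $E_{n'}$, the distance $t:=\left|u_{n'}-c_{n'}\right|$ exceeds $D$,
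  so $g(u_{n'})\ge t-3D/4\ge t/4$ and
  \[
    H(u_{n'}-c)\le10\rho(t+\rho)\le50\rho\,g(u_{n'}).
  \]
  The function $g$ is convex, and $g(u_n)=0$ on $E_n$.
  Therefore \eqref{eq:growth} gives
  \[
    \Phi_n+q_n
    \le
    \Phi_{n'}+50\rho\,\E(g(u_{n'});E_n)
    \le
    \Phi_{n'}+50\rho\left(\E g(u_{n'})-\E g(u_n)\right).
  \]
  Summing these inequalities and adding the last $q_n$,
  we get $\sum_{n\in\mathcal T}q_n\le2\rho^2+50\rho\le51\rho$.
\end{proof}

The second lemma adapts the argument of Paterson et al.\ \cite{Overhang},
who compare the second moment of a distribution with its spread
(the mean distance between two independent draws).

\begin{lemma}\label{lem:spread}
  We have $\sum_n\E\left|\Delta_n\right|\le(MN)^{1/3}/2$.
\end{lemma}

\begin{proof}
  For each $n\in[N]$ and each non-zero value $v$ of $u_{n-1}$,
  put $\mu_{n,v}:=\P(u_{n-1}=v)$
  and $d_{n,v}:=\E(\left|\Delta_n\right|\mid u_{n-1}=v)$.
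  There are at most $MN$ such pairs $(n,v)$,
  and the value $0$ can be ignored as it is absorbing.
  Let $u'$ be an independent copy of $u$.
  Then $\left|u_n-u'_n\right|$ is a submartingale,
  and given $u_{n-1}=u'_{n-1}=v$ its expected increment is at least $d_{n,v}$,
  by Jensen's inequality.
  Hence
  \[
    \sum\mu_{n,v}^2d_{n,v}\le\E\left|u_N-u'_N\right|\le\tfrac12,
    \qquad
    \sum\mu_{n,v}d_{n,v}^2\le\sum_n\E\Delta_n^2\le\tfrac14.
  \]
  Since $\mu d=(\mu^2d\cdot\mu d^2\cdot1)^{1/3}$,
  H\"older's inequality gives $\sum\mu_{n,v}d_{n,v}\le(MN/8)^{1/3}$.
\end{proof}

We return to the model \eqref{eq:model}.
Let $I:=\mathbf{Z}\cup\{*\}$,
where the extra index accounts for the sampling of $Z$, and put
\begin{align*}
  a_{n,z}&:=1_{\{X_n=\tilde x,Z_n=z\}},
  &
  \xi_{n,z}&:=a_{n,z}\left(1_{\{Y_n=y\}}-p_z\right),\\
  a_{n,*}&:=1,
  &
  \xi_{n,*}&:=p_{Z_n}-\theta.
\end{align*}
Let $k_i:=\sum_na_{n,i}$ (so that $k_*=N$) and $S_i:=\sum_n\xi_{n,i}$.
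Then
\begin{equation}\label{eq:error}
  \hat\theta-\theta
  =
  \frac{S_*}{N}+\sum_z\hat p(z)\frac{S_z}{k_z}.
\end{equation}
Let $\psi_z$ be the cumulant generating function of $1_{\{Y=y\}}-p_z$
under $P(\cdot\mid\tilde x,z)$,
and let $\psi_*$ be that of $p_Z-\theta$.
For $\lambda\in\R^I$, the likelihood ratio
\[
  L_\lambda
  :=
  \exp\sum_{i\in I}\left(\lambda_iS_i-k_i\psi_i(\lambda_i)\right)
\]
defines a probability measure $\P_\lambda$, with $\P_0=\P$.
It is again of the form \eqref{eq:model},
with the same decision maker and with exponentially tilted $P(z)$ and $P(\cdot\mid\tilde x,z)$.
The next proposition bounds the sensitivity of the counts to $\lambda$.

\begin{proposition}\label{prop:sensitivity}
  Let $s\in[0,\infty)^I$ and $G(\lambda):=\E_\lambda\exp(-\sum_is_ik_i)$.
  For all $\lambda$ and $i$,
  \begin{equation}\label{eq:sensitivity}
    \left|\frac{\partial G}{\partial\lambda_i}\right|\le\frac{(MN)^{1/3}}{2}
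    \qquad\text{and, if }s_i\in(0,1],\qquad
    \left|\frac{\partial G}{\partial\lambda_i}\right|\le25\,s_i^{-\frac12+\frac1{16M}}.
  \end{equation}
\end{proposition}

\begin{proof}
  At the end of step $n$, let an alarm ring with probability $1-\exp(-\sum_ls_la_{n,l})$;
  it has no effect on the other variables.
  Let $F$ be the indicator that it never rings, so that $G(\lambda)=\E_\lambda F$.
  Let $u_n$ be the conditional expectation of $F$, under $\P_\lambda$,
  given the first $n$ steps.
  It is $0$ if the alarm has rung, and it is a function of $W_n$ otherwise.
  So Lemmas~\ref{lem:jumps} and~\ref{lem:spread} apply.

  The score for $\lambda_i$ is $\sum_n\zeta_n$,
  where $\zeta_n:=\xi_{n,i}-a_{n,i}\psi_i'(\lambda_i)$
  are martingale differences under $\P_\lambda$
  with $\left|\zeta_n\right|\le a_{n,i}$.
  Thus
  \[
    \frac{\partial G}{\partial\lambda_i}
    =
    \sum_n\E_\lambda(F\zeta_n)
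    =
    \sum_n\E_\lambda(\Delta_n\zeta_n),
  \]
  and Lemma~\ref{lem:spread} gives the first bound.

  Let $A_n$ be the event that $a_{n,i}=1$ and the alarm has not rung before step $n$.
  Then $\left|\Delta_n\zeta_n\right|\le\left|\Delta_n\right|1_{A_n}$.
  On $A_n$ the alarm rings with conditional probability at least $1-e^{-s_i}\ge s_i/2$,
  so $\sum_n\P_\lambda(A_n)\le2/s_i$.
  Using $\left|\Delta\right|\le\min(\left|\Delta\right|,h)+\Delta^2/h$,
  the Cauchy--Schwarz inequality, and Lemma~\ref{lem:jumps}, we obtain
  \[
    \left|\frac{\partial G}{\partial\lambda_i}\right|
    \le
    \sqrt{612\,h^{1/(2M)}/s_i}+\frac1{4h}.
  \]
  Take $h:=s_i^{1/4}$ and note that $\sqrt{612}+1/4<25$.
\end{proof}

We will apply this to the function $\phi(x):=e^{-x}-e^{-2x}$, $x\ge0$.
It satisfies $0\le\phi(x)\le\min(x,e^{-x},1/4)$,
it is at least $1/6$ on $[1/4,1]$,
and $\int_0^\infty\phi(x)\dd x/x=\ln2$.

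\begin{proposition}\label{prop:tail}
  For all $z$ and $\ell\ge1$,
  \begin{align}
    \P\left(k_z\ge1,\ \left|S_z\right|\ge\sqrt{k_z\ell/2}\right)
    &\le750\,m\,\ell e^{-\ell},
    \label{eq:tail-1}\\
    \P\left(k_z\ge(MN)^{2/3},\ \left|S_z\right|\ge\sqrt{k_z\ell/2}\right)
    &\le160\,\ell e^{-\ell}.
    \label{eq:tail-2}
  \end{align}
\end{proposition}

\begin{proof}
  We use the method of mixtures \cite{Robbins70},
  but with mixing weights that depend on the observed count.
  Only the coordinate $z$ is tilted, and we drop it from the notation.
  For $K_0\ge1$ put
  \[
    \lambda(K):=\sqrt{8\ell/K},
    \qquad
    \mathcal E:=\int_{K_0}^\infty L_{\lambda(K)}\,\phi(k/K)\frac{\dd K}{K}.
  \]
  Suppose $k\ge K_0$ and $S\ge\sqrt{k\ell/2}$.
  Hoeffding's bound $\psi(\lambda)\le\lambda^2/8$ gives
  $\ln L_{\lambda(K)}\ge\ell-\ell(1-\sqrt{k/K})^2$.
  For $k\le K\le k(1+\ell^{-1/2})^2$ this is at least $\ell-1$,
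  and $\phi(k/K)\ge1/6$.
  So
  \[
    \mathcal E
    \ge
    \tfrac13e^{\ell-1}\ln\left(1+\ell^{-1/2}\right)
    \ge
    \frac{e^\ell}{12\sqrt\ell},
  \]
  and the probability of this is at most $12\sqrt\ell e^{-\ell}\,\E\mathcal E$.
  The lower tail is handled in the same way with $-\lambda(K)$.
  It remains to bound
  \[
    \E\mathcal E
    =
    \int_{K_0}^\infty\E_{\lambda(K)}\phi(k/K)\frac{\dd K}{K}.
  \]
  With $\E_0$ in place of $\E_{\lambda(K)}$ the integral is at most $\ln2$,
  and by \eqref{eq:sensitivity}
  \[
    \left|\E_{\lambda(K)}\phi(k/K)-\E_0\phi(k/K)\right|
    \le
    \begin{cases}
      \sqrt{8\ell}\,(MN)^{1/3}K^{-1/2} & \text{for }K>0,\\
      50\sqrt{8\ell}\,K^{-1/(16M)} & \text{for }K\ge2.
    \end{cases}
  \]
  For $K_0=(MN)^{2/3}$, the first line gives
  $\E\mathcal E\le\ln2+2\sqrt{8\ell}\le6.4\sqrt\ell$,
  which proves \eqref{eq:tail-2}.
  For $K_0=1$, we use $\phi\le1/4$ for $K\le800^{16M}$
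  and the second line for larger $K$:
  \[
    \E\mathcal E\le4M\ln800+\ln2+M\sqrt{8\ell}\le31M\sqrt\ell.
  \]
  Also, $\phi(k/K)\le\min(1/4,N/K)$ gives $\E\mathcal E\le\frac14\ln N+1$.
  So $\E\mathcal E\le31m\sqrt\ell$, which proves \eqref{eq:tail-1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The $Z_n$ are IID,
  so by Hoeffding's inequality $\left|S_*\right|/N$
  exceeds the first term of \eqref{eq:half-width} with probability at most $\delta/2$.
  If $t\ge e$ and $\ell=\ln(2t\ln t)$, then $\ell e^{-\ell}\le1/t$.
  For each $z$, apply \eqref{eq:tail-1} with $t=2000\left|\mathbf{Z}\right|m/\delta$
  and \eqref{eq:tail-2} with $t=2000\left|\mathbf{Z}\right|/\delta$.
  The exceptional events have total probability at most $910\delta/2000<\delta/2$.
  Now use \eqref{eq:error}.
\end{proof}

We turn to Theorem~\ref{thm:normal} and assume its conditions; they imply $K\to\infty$.
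Passing to subsequences, we may assume that $P$ converges,
and we let $v_i:=\lim\psi_i''(0)$.
Put $U_i:=S_i/\sqrt{k_i}$ (and $U_i:=0$ if $k_i=0$).
Let $\Xi_i$, $i\in I$, be centred normal variables with variances $v_i$,
independent of each other and of everything else.
The next lemma is a version of a classical principle:
if the limit distribution of the observed information
does not depend on the local parameter,
the experiment is asymptotically mixed normal \cite[Chap.~6]{LY}.
We give a direct proof since here the scale of the local parameter is itself random.

Fix $a\in A\subseteq I$, and let $\Lambda(t):=\max(0,1-\left|t\right|)$.
Given the data, draw an integer $J$ that equals $j$
with probability $\Lambda(\lb k_a-j)$ (and let $J:=0$ if $k_a=0$).
Write $\mathbf k:=(k_i)_{i\in I}$ and $R:=2^{-J}\mathbf k$.
Then $R_a\in(1/2,2)$ unless $k_a=0$, and $R$ belongs to the compact set
\[
  \mathcal R:=\left\{r\in[0,\infty]^I:r_*\ge r_z\text{ for all }z\right\}.
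\]
Let $\mathcal R_A$ be the open subset of $\mathcal R$
on which $0<r_i<\infty$ for all $i\in A$.

\begin{lemma}\label{lem:mixed}
  Let $\Psi$ be a bounded continuous function on $\mathcal R\times\R^A$
  that vanishes when its first argument is outside a compact subset of $\mathcal R_A$.
  Then
  \[
    \E\Psi(R,(U_i)_{i\in A})-\E\Psi(R,(\Xi_i)_{i\in A})\to0.
  \]
\end{lemma}

\begin{proof}
  Fix $t\in\R^I$ with $t_i=0$ for $i\notin A$.
  For a function $f$ on $\mathcal R$ put
  \[
    D_N(f)
    :=
    \sum_{j:2^j\ge K/2}
    \left|\E_{2^{-j/2}t}f(2^{-j}\mathbf k)-\E_0f(2^{-j}\mathbf k)\right|.
  \]
  We first show that $D_N(f)\to0$
  if $f$ is continuous with compact support in $\mathcal R_A$.

  If $f(r)=\exp(-\sum_in_ir_i)$,
  where the $n_i$ are non-negative integers and $n_i\ge1$ for $i\in A$,
  then by \eqref{eq:sensitivity} the $j$th term is
  $O(\min((MN)^{1/3}2^{-j/2},2^{-j/(16M)}))$.
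  Summing the geometric series and using \eqref{eq:condition}, we get $D_N(f)\to0$.
  Put $\phi_A(r):=\prod_{i\in A}\phi(r_i)$.
  It follows that $D_N(\phi_AQ)\to0$
  for every polynomial $Q$ in the variables $e^{-r_i}$, $i\in I$.

  For a continuous $f$ with compact support in $\mathcal R_A$ and $\epsilon>0$,
  the Stone--Weierstrass theorem applied to $f/\phi_A$ (extended by $0$)
  gives $Q$ with $\left|f-\phi_AQ\right|\le\epsilon\phi_A$ on $\mathcal R$.
  Since $\sum_j\phi_A(2^{-j}\mathbf k)\le\sum_j\phi(2^{-j}k_a)\le3$,
  \[
    D_N(f)\le D_N(\phi_AQ)+\epsilon D_N(\phi_A)+6\epsilon.
  \]
  Hence $D_N(f)\to0$, as claimed.

  Let $g\ge0$ be continuous with compact support in $\mathcal R_A$,
  and put $V(r):=\frac12\sum_{i\in A}r_iv_it_i^2$.
  Uniformly over $2^j\ge K/2$ and over data with $2^{-j}\mathbf k$ in the support of $g$,
  \[
    \ln L_{2^{-j/2}t}
    =
    2^{-j/2}\sum_it_iS_i-V(2^{-j}\mathbf k)+o(1).
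  \]
  So for $f(r):=\Lambda(\lb r_a)g(r)e^{V(r)}$ the convergence $D_N(f)\to0$ implies
  \[
    \E\Bigl(g(R)\exp\sum_it_i\sqrt{R_i}\,U_i;\ 2^J\ge K/2\Bigr)
    -
    \E\left(g(R)e^{V(R)};\ 2^J\ge K/2\right)
    \to0.
  \]
  The event $2^J\ge K/2$ has probability tending to $1$.
  Take any subsequence along which $R$ converges in distribution,
  to $R^\circ$ (independent of $\Xi$).
  By the continuity theorem for moment generating functions,
  the distribution of $(\sqrt{R_i}\,U_i)_{i\in A}$ weighted by $g(R)$
  converges weakly to that of $(\sqrt{R_i^\circ}\,\Xi_i)_{i\in A}$ weighted by $g(R^\circ)$.
  As this holds for all $g$,
  the convergence is joint with $R$ on $\mathcal R_A$,
  where division by $\sqrt{r_i}$, $i\in A$, is continuous.
  Thus both expectations in the lemma tend to $\E\Psi(R^\circ,(\Xi_i)_{i\in A})$.
  Since $\mathcal R$ is compact, every subsequence contains one of this kind.
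\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
  We ignore the event that some $k_z$ is zero, whose probability tends to $0$.
  Lemma~\ref{lem:mixed} with $A=\{a\}$ shows that each $U_a$ is bounded in probability.
  In particular, all $\hat p_z$ are consistent.
  Put $\rho_i:=\min_zk_z/k_i\in[0,1]$, $b_z:=\lim P(z)$, and $b_*:=1$.
  Since $\max_z\rho_z=1$, the sum $\sum_ib_i^2v_i\rho_i$ is bounded away from $0$.
  So \eqref{eq:error} gives
  \[
    \frac{\hat\theta-\theta}{\hat\sigma}
    =
    \sum_{i\in I}c_iU_i+o_{\P}(1),
    \qquad
    c_i:=\frac{b_i\sqrt{\rho_i}}{\sqrt{\sum_lb_l^2v_l\rho_l}}\le C\sqrt{\rho_i},
  \]
  for a constant $C$.
  The variable $\sum_ic_i\Xi_i$ is exactly standard normal.
  It therefore suffices to show that
  $\E h(\sum_ic_iU_i)-\E h(\sum_ic_i\Xi_i)\to0$
  for every $1$-Lipschitz $h:\R\to[0,1]$.

  Let $\epsilon\in(0,1)$, and let $\chi:[0,1]\to[0,1]$ be continuous,
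  equal to $0$ on $[0,\epsilon/2]$ and to $1$ on $[\epsilon,1]$.
  The weights
  \[
    \chi_A:=\prod_{i\in A}\chi(\rho_i)\prod_{i\notin A}(1-\chi(\rho_i)),
    \qquad
    \emptyset\ne A\subseteq I,
  \]
  sum to $1$.
  Fix $A$ and any $a\in A$.
  If $\chi_A>0$, then all $R_i\ge\epsilon/4$, and $R_i\le4/\epsilon$ for $i\in A$;
  in this region $\rho$ is a continuous function of $R$.
  So Lemma~\ref{lem:mixed}
  (with a continuous cutoff in $r_a$ equal to $1$ on $[1/2,2]$) gives
  \[
    \E\Bigl(\chi_A\,h\Bigl(\sum_{i\in A}c_iU_i\Bigr)\Bigr)
    -
    \E\Bigl(\chi_A\,h\Bigl(\sum_{i\in A}c_i\Xi_i\Bigr)\Bigr)
    \to0.
  \]
  If $\chi_A>0$ and $i\notin A$, then $c_i\le C\sqrt\epsilon$.
  Restoring the terms with $i\notin A$ and summing over $A$,
  we make an error of at most
  \[
    \E\min\Bigl(1,C\sqrt\epsilon\sum_i\left|U_i\right|\Bigr)
    +
    C\sqrt\epsilon\sum_i\E\left|\Xi_i\right|.
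  \]
  This tends to $0$ as $\epsilon\to0$, uniformly in $N$.
\end{proof}

\section{Proofs for Sect.~\ref{sec:lower}}
\label{app:lower}

We begin with standard facts about the gambler's ruin problem.
Consider a walk with IID steps $\pm1$ and log-odds $\lambda$ in favour of $+1$,
started at $0$ and run until the time $\tau$ when it hits $\pm\sigma$.
A path of length $t$ ending at $\pm\sigma$
has probability $(2\cosh\frac\lambda2)^{-t}e^{\pm\lambda\sigma/2}$.
By reflection, the end-point has log-odds $\lambda\sigma$ and is independent of $\tau$.
Wald's identity gives
\begin{equation}\label{eq:Wald}
  \E\tau=\sigma\frac{\tanh(\lambda\sigma/2)}{\tanh(\lambda/2)}\le\sigma^2
\end{equation}
(with $\E\tau=\sigma^2$ for $\lambda=0$).
By \eqref{eq:Wald} for $2\sigma$ and Markov's inequality,
a walk started anywhere in $(-\sigma,\sigma)$ leaves this interval
within $8\sigma^2$ steps with probability at least $1/2$.
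Hence, for positive integers $L$,
\begin{equation}\label{eq:exit}
  \P(\tau>8L\sigma^2)\le2^{-L},
\end{equation}
and $\E\tau^2=O(\sigma^4)$.
If steps $0$ are also allowed, with probability at most $1/2$,
the same argument gives \eqref{eq:exit} with $16$ in place of $8$.

Next we explain how to follow such a walk with few states.
A \emph{schedule} is a finite sequence of pairs $(A_t,V_t)$ of sets of integers;
its \emph{width} is $\max_t\left|V_t\right|$.
At time $t$ the walker makes its next step if its position is in $A_t$
and waits otherwise.
It is \emph{lost} if its new position is not in $V_t$.
The schedule is a \emph{$\sigma$-schedule} if all $A_t\subseteq(-\sigma,\sigma)$,
and then it \emph{fails} if a walker started at $0$
is lost or does not finish at $\pm\sigma$.
The recursion in the following lemma adds the memory requirements of its levels
instead of multiplying them;
a recursion with the same aim, based on majority, is used in \cite{BGZ}.

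\begin{lemma}\label{lem:schedule}
  Let $b,L\ge1$, $r\ge2$, and $d\ge0$ be integers,
  and put $T:=16Lb^2(16Lr^3)^d$.
  There is a $br^d$-schedule of length at most $T$
  and width at most $2b+1+d(2r+1)$
  that fails with probability at most $T2^{-L}$
  whenever the steps are IID in $\{-1,0,1\}$
  and equal $0$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
  For $d=0$, let $A_t$ and $V_t$ consist of the integers in $(-b,b)$ and $[-b,b]$,
  respectively, for $t\le16Lb^2$.

  For $d\ge1$ put $\sigma':=br^{d-1}$.
  A \emph{call at $a\sigma'$} is the schedule for $d-1$ translated by $a\sigma'$,
  with the $2r+1$ multiples of $\sigma'$ in $[-r\sigma',r\sigma']$ added to each $V_t$.
  A walker at any other of these multiples waits throughout the call.
  A \emph{sweep} makes the calls at $a\sigma'$, $\left|a\right|<r$, in turn,
  and the new schedule consists of $8Lr^2$ sweeps.
  Unless some call that finds the walker at its centre fails,
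  each sweep advances the embedded walk on the multiples of $\sigma'$
  by at least one step, until it reaches $\pm r\sigma'$.
  Let $T'$ be the value of $T$ for $d-1$.
  By \eqref{eq:exit} and induction, the probability of failure is at most
  $8Lr^2(2r-1)T'2^{-L}+2^{-L}\le T2^{-L}$.
  The bounds on the length and width are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  All limits are as $m\to\infty$, and they are uniform in everything except $\epsilon$.
  Put
  \[
    \ell:=(1-\epsilon)\ln m,
    \quad
    J:=\lceil m^{1-\epsilon/2}\rceil,
    \quad
    \nu:=2\lceil\ln^2m\rceil,
    \quad
    \beta:=\sqrt{8\ell/\nu}\to0.
  \]
  Below we will choose integers $\sigma_1,\dots,\sigma_J$ such that
  \begin{equation}\label{eq:scales}
    \sigma_1\ge\max(m^2,\sqrt K),
    \qquad
    \sigma_{j+1}\ge m^2\sigma_j.
  \end{equation}
  Let $\lambda_j:=\beta/\sigma_j$.
  For $s\in\{-1,1\}^J$ and $j\in[J+1]$ put
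  \[
    \gamma_j:=2\lambda_1+\sum_{i<j}s_i\lambda_i\in(0,4m^{-2}).
  \]
  Let $\theta_s\in(1/2,3/4)$ be the probability with log-odds $\gamma_{J+1}$,
  and let $P(Y=1\mid X=0):=1/2$.
  We will show that one of the $\theta_s$ has the required property.

  \emph{The procedure.}
  For each $s$, the decision maker works in stages $j=1,\dots,J$.
  In stage $j$ a walk starts at $0$,
  and each observation with $X=1$ produces one step.
  If $Y=0$, the step is $-1$.
  If $Y=1$, it is $+1$ with probability $e^{-\gamma_j}$ and $0$ otherwise.
  A \emph{leg} lasts until the walk has moved by $\pm\sigma_j$,
  and the stage consists of $\nu$ legs.
  If the walk is then back at $0$, or if $j=J$,
  the decision maker halts and chooses $X=0$ from then on.
  The \emph{record} $\omega$ is the sequence of all steps made.
  Let $\P_s$ be its distribution when $\theta=\theta_s$,
  ignoring for now the limits on time and memory.

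  \emph{A symmetric approximation.}
  Under $\P_s$, a step of stage $j$ is $0$ with probability $\theta_s(1-e^{-\gamma_j})$,
  and a non-zero step has log-odds
  $\gamma_{J+1}-\gamma_j=s_j\lambda_j+O(\lambda_jm^{-2})$.
  Define $\Q_s$ by changing the former
  to $(1-e^{-\gamma_j})/(1+e^{-\gamma_j})$ and the latter to $s_j\lambda_j$.
  The probability of $0$ is of order $\gamma_j$ and changes by $O(\gamma_j\lambda_j)$.
  So the Kullback--Leibler divergence per step is
  $O(\gamma_j\lambda_j^2+\lambda_j^2m^{-4})=O(\lambda_j^2m^{-2})$.
  By \eqref{eq:Wald}, stage $j$ has on average at most $2\nu\sigma_j^2$ steps under $\Q_s$.
  By the chain rule,
  \[
    \mathrm{KL}(\Q_s,\P_s)=O(J\nu\beta^2m^{-2})=O(J\ell m^{-2})\to0,
  \]
  and so the total variation distance between $\Q_s$ and $\P_s$ tends to $0$.

  Under $\Q_s$, a stage that has been reached ends at $0$ with probability
  \[
    \binom{\nu}{\nu/2}\left(2\cosh\tfrac\beta2\right)^{-\nu}
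    \ge
    \frac{e^{-\nu\beta^2/8}}{\nu+1}
    =
    \frac{m^{-(1-\epsilon)}}{\nu+1}.
  \]
  This bound times $J$ tends to $\infty$,
  so with probability $1-o(1)$ some stage $j$ ends at $0$.
  The numbers of non-zero steps in the legs of stage $j$
  are IID and independent of the directions of the legs.
  They have mean $(1+o(1))\sigma_j^2$, by \eqref{eq:Wald}, and variance $O(\sigma_j^4)$.
  By Chebyshev's inequality, given that stage $j$ ends at $0$,
  the record has length
  \begin{equation}\label{eq:length}
    k\ge(1-\epsilon/2)\nu\sigma_j^2
  \end{equation}
  with probability $1-o(1)$.
  By \eqref{eq:scales}, \eqref{eq:length} implies $k\ge K$.

  \emph{Time and memory.}
  We will take $\sigma_j=br^{d_j}$ and $L:=\lceil2m\rceil$.
  Let $d:=d_J$, and let $T$ be as in Lemma~\ref{lem:schedule}.
  The $i$th leg of stage $j$ starts at one of the $i$ points $a\sigma_j$
  with $\left|a\right|<i$ and $a\equiv i-1\pmod2$.
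  We run the $\sigma_j$-schedule translated to each of these points in turn,
  adding all $a\sigma_j$ with $\left|a\right|\le\nu$ to each $V_t$.
  A leg changes the parity of $a$,
  so in the absence of failures the walker makes exactly one leg.
  The decision maker chooses $X=1$ when the walker is due to step,
  and halts if the walker is lost.
  It only has to remember an element of the current $V_t$, or that it has halted.
  Thus it fits the limits $M$ and $N\ge e^m$ provided
  \begin{equation}\label{eq:resources}
    2b+d(2r+1)+2\nu+3\le M,
    \qquad
    J\nu^2T\le e^m.
  \end{equation}
  In that case the $\Q_s$-probability of a failure is at most $e^m2^{-L}\to0$.
  We now satisfy \eqref{eq:scales} and \eqref{eq:resources} for both choices of $K$.
  \begin{itemize}
  \item
    Let $K=\exp(m^{1-\epsilon})$.
    Take $b:=1$ and $r:=2$,
    and let $\sigma_j$ be the smallest powers of $2$ allowed by \eqref{eq:scales}.
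    Then $d=O(J\ln m)=o(m)$ and $\ln T=O(J\ln^2m)=o(m)$,
    which gives \eqref{eq:resources}.
  \item
    Let $M\ge(\ln N)^{3/\epsilon}$, so that $m=\ln N$, and let $K$ be given by \eqref{eq:K}.
    With $M':=\min(M,\sqrt N)$ we have $K=N^{-\epsilon}(M'N)^{2/3}$.
    Take $b:=\lceil M'N^{-\epsilon}\rceil$ and $r:=\lceil m^{2/\epsilon}\rceil$.
    Let $d_1\ge1$ be the smallest integer with $br^{d_1}\ge\sqrt K$,
    and let $d_{j+1}:=d_j+1$.
    Then \eqref{eq:scales} holds, and since $r^J=N^{o(1)}$,
    \[
      \sigma_J\le N^{o(1)}\max(b,\sqrt K)\le N^{1/2+o(1)}.
    \]
    Hence $d=o(m)$, and $b$, $dr$, and $\nu$ are all $o(M)$.
    Further,
    $(16L)^d=(\sigma_J/b)^{\epsilon/2+o(1)}\le N^{\epsilon/4+o(1)}$ and
    \[
      \sigma_J^3/b\le N^{o(1)}\max(b^2,K^{3/2}/b)\le N^{1-\epsilon/2+o(1)}.
    \]
    So $T=(16L)^{d+1}\sigma_J^3/b\le N^{1-\epsilon/4+o(1)}$,
    and \eqref{eq:resources} holds again.
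  \end{itemize}

  \emph{The coverage.}
  Call a record \emph{good} if it ends with a return to $0$ at some stage $j$,
  satisfies \eqref{eq:length}, and causes no failure.
  The schedules do not depend on $s$, and so neither does this notion.
  We have shown that the record is good with probability $1-o(1)$
  under $\Q_s$, and hence under $\P_s$.
  For a good record, the data sequence is a function, the same for all $s$,
  of $\omega$ and of the independent fair bits observed when $X=0$.
  Condition on these bits.

  Let $\omega$ be good and end at stage $j$,
  and let $s'$ be $s$ with its $j$th sign reversed.
  The earlier stages and the probability of a zero step in stage $j$
  do not involve $s_j$ under $\Q_s$,
  and stage $j$ has equally many steps $+1$ and $-1$.
  Therefore $\Q_s(\omega)=\Q_{s'}(\omega)$.
  On the other hand, $\left|\theta_s-\theta_{s'}\right|=(1+o(1))\lambda_j/2$,
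  whereas \eqref{eq:short} and \eqref{eq:length} give
  \[
    \left|C_N\right|
    \le
    2(1-\epsilon)\sqrt{\frac{\ln m}{2(1-\epsilon/2)\nu\sigma_j^2}}
    =
    \frac{\lambda_j}{2}\sqrt{\frac{1-\epsilon}{1-\epsilon/2}}.
  \]
  For large $m$, therefore, $C_N$ contains at most one of $\theta_s$ and $\theta_{s'}$.
  Summing over the pairs $\{s,s'\}$ and then over good records, we get
  \[
    2^{-J}\sum_s\Q_s(\omega\text{ is good and }\theta_s\in C_N)\le\tfrac12.
  \]
  This remains true after averaging over the fair bits.
  So for some $s$ the interval covers $\theta_s$ with probability at most $1/2+o(1)$,
  while $k\ge K$ with probability $1-o(1)$.
\end{proof}

\end{document}
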